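\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\bar{\overline}

\title{A short proof of upper semicontinuity of the solution map
to a coercive boundary control problem with a mixed constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We give a short proof of a stability theorem
of Son and Dao. It concerns boundary control of a monotone semilinear elliptic
equation in the plane, with a one-sided mixed constraint and a cost that is
bounded below in the state and quadratic and coercive in the control. Optimal
pairs exist for all parameters in the range covered by the assumptions. The
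solution map is upper semicontinuous at the reference parameter, and continuous
there if the reference solution is unique. We take the slack of the constraint
as the unknown and expand a square. This gives one inequality from which all
three assertions follow. No optimality conditions, adjoint equations or
derivatives of the data are used.}

\medskip
\noindent{\bf Key words.} Solution map, upper semicontinuity, semilinear
elliptic equation, boundary control, slack variable.

\noindent{\bf AMS Subject Classifications.} 49J20 $\cdot$ 49K40 $\cdot$ 90C31.

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz
boundary $\Gamma$. The spaces of states, controls and parameters are
\[
Y:=H^1(\Omega)\cap C(\bar\Omega),\quad U:=L^2(\Gamma),\quad
\Pi:=L^\infty(\Omega)\times L^\infty(\Gamma),\quad \Lambda:=U\times U,
\]
where $\Pi$ carries the maximum of the two norms. Given
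$\mu=(\mu^{(1)},\mu^{(2)})\in\Pi$ and
$\lambda=(\lambda^{(1)},\lambda^{(2)})\in\Lambda$, the problem is to minimize
\begin{equation}\label{cost}
J(y,u,\mu):=\int_\Omega L(x,y,\mu^{(1)})\,dx
+\int_\Gamma\big(\ell(x,y,\mu^{(2)})+\varphi(\mu^{(2)})u^2\big)\,d\sigma
\end{equation}
over the set $K(\lambda)$ of pairs $(y,u)\in Y\times U$ such that
\begin{align}
&Ay+f(x,y)=0\ \text{ in }\Omega,\qquad
\partial_{n_A}y=u+\lambda^{(1)}\ \text{ on }\Gamma,\label{state}\\
&g(x,y)+u+\lambda^{(2)}\le0\ \text{ a.e. on }\Gamma.\label{mixed}
\end{align}
Here $Ay=-\sum_{i,j=1}^2D_j(a_{ij}D_iy)+a_0y$, and $\partial_{n_A}$ is the
associated conormal derivative. We write $S(\mu,\lambda)$ for the set of global
minimizers and ask how it changes near a reference parameter
$(\bar\mu,\bar\lambda)$.

Lipschitz stability of locally unique solutions of elliptic control problems
was studied, for instance, by Malanowski and Tr\"oltzsch \cite{MaT}. When
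minimizers need not be unique, one asks instead for semicontinuity of $S$; see
Kien et al.\ \cite{KTWY} and, for boundary control with a two-sided mixed
constraint, Son \cite{Son}. With the one-sided constraint \eqref{mixed}, a
sequence of admissible pairs may have no weakly convergent subsequence
\cite[Example 1.1]{SD}. Son and Dao \cite[Theorem 2.1]{SD} showed that, for a
coercive cost, minimizers nevertheless exist and $S$ is upper semicontinuous at
$(\bar\mu,\bar\lambda)$ in the norm of $Y\times U$.

Theirs is the only proof of this theorem known to us. It has three stages.
First, existence is proved by the direct method. Second, weak limits of
perturbed minimizers are shown to be optimal, using approximations of
admissible pairs and a lower semicontinuity theorem for integral functionals.
Third, strong convergence of the controls is obtained from the first-order
optimality conditions of \cite{Son}, by estimating the adjoint states and
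passing to the limit in the sum of two variational inequalities.

We replace the three stages by one. In terms of the slack
$w=g(\cdot,y)+u+\lambda^{(2)}$, the admissible set is the fixed cone
$\{w\le0\}$ and the cost is a function $j(w,p)$ of $w$ and $p=(\mu,\lambda)$.
If $p_n\to p$ and approximate minimizers $w_n$ for $p_n$ converge weakly to
$w$, then expanding the square in \eqref{cost} gives
\[
j(w,p)+\gamma\limsup_{n\to\infty}\|w_n-w\|_U^2\le j(v,p)
\qquad\text{for all }v\le0,
\]
where $\gamma>0$ is a lower bound for $\varphi$. So $w$ is optimal, and the
choice $v=w$ shows that the convergence is strong. Existence is the case
$p_n=p$. The facts about the semilinear equation that are quoted in \cite{SD}
are proved here, as far as we need them, from a single comparison estimate.
Beyond textbook functional analysis and Sobolev space theory, we quote only
H\"older regularity for the \emph{linear} Neumann problem.

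The ingredients are known. Taking a mixed constraint as the new control is a
standard device for Lavrentiev-type constraints; see Meyer and Tr\"oltzsch
\cite{MeT}. It is also implicit in \cite[Lemmas 3.2 and 3.3]{SD}, where
admissible pairs are built by prescribing their slack. Expanding a square to
improve weak convergence to strong convergence is the Radon--Riesz argument.
The compactness property in Lemma \ref{compact} is a form of Zolezzi's extended
well-posedness \cite{Z}. Our contribution is to combine these ideas so that the
optimality system and the separate existence proof become unnecessary.

\textbf{Outline.} Section \ref{S2} lists the hypotheses and states the theorem.
Section \ref{S3} treats the state equation and the expansion of the cost. The
theorem is proved in Section \ref{S4}.

\section{Assumptions and statement of main result}\label{S2}

Let $(\bar\mu,\bar\lambda)\in\Pi\times\Lambda$ and $\epsilon_0>0$ be given, and
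put
\[
D:=\{(\mu,\lambda)\in\Pi\times\Lambda:\ \|\mu-\bar\mu\|_\Pi\le\epsilon_0\}.
\]
A Carath\'eodory function is measurable in $x$ and jointly continuous in the
remaining variables. The conditions below are required for almost all $x$. The
bounds in (H1) and (H2) are required only when
$|t_i-\bar\mu^{(i)}(x)|\le\epsilon_0$.

\medskip
\noindent(\textbf{H1}) $L:\Omega\times\mathbb R^2\to\mathbb R$ and
$\ell:\Gamma\times\mathbb R^2\to\mathbb R$ are Carath\'eodory functions. For
every $M>0$ there are $r_{1M}\in L^1(\Omega)$ and $r_{2M}\in L^1(\Gamma)$ with
\[
|L(x,s,t_1)|\le r_{1M}(x),\qquad|\ell(x,s,t_2)|\le r_{2M}(x)
\qquad\text{for }|s|\le M.
\]

\noindent(\textbf{H2}) For some $r_1\in L^1(\Omega)$ and $r_2\in L^1(\Gamma)$,
\[
L(x,s,t_1)\ge r_1(x),\qquad\ell(x,s,t_2)\ge r_2(x)
\qquad\text{for all }s\in\mathbb R.
\]

\noindent(\textbf{H3}) $\varphi:\mathbb R\to[\gamma,\infty)$ is continuous,
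where $\gamma>0$.

\medskip
\noindent(\textbf{H4}) The matrix $(a_{ij})$ is measurable, bounded, symmetric
and uniformly positive definite. The coefficient $a_0\in L^\infty(\Omega)$ is
nonnegative and is not zero almost everywhere.

\medskip
\noindent(\textbf{H5}) $f:\Omega\times\mathbb R\to\mathbb R$ and
$g:\Gamma\times\mathbb R\to\mathbb R$ are Carath\'eodory functions that are
nondecreasing in the second variable $s$ and vanish at $s=0$. For every $M>0$
they are bounded for $|s|\le M$, uniformly in $x$.

\medskip
These hypotheses follow from (A1)--(A5) of \cite{SD}. That paper assumes in
addition that $L,\ell,f,g$ have locally Lipschitz derivatives in the state,
$\varphi$ is H\"older continuous, the $a_{ij}$ are Lipschitz and $\Gamma$ is of
class $C^{1,1}$.

The map $S$ is \emph{upper semicontinuous} at $\bar p$ if every open set
containing $S(\bar p)$ contains $S(p)$ for all $p$ near $\bar p$. It is
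\emph{lower semicontinuous} at $\bar p$ if every open set meeting $S(\bar p)$
meets $S(p)$ for all $p$ near $\bar p$. It is \emph{continuous} at $\bar p$ if
it has both properties. All these notions refer to the norm topologies.

\begin{theorem}\label{main}
Under {\rm(H1)--(H5)}:
\begin{itemize}
\item[\rm(i)] $S(\mu,\lambda)\ne\emptyset$ for every $\lambda\in\Lambda$ and
every $\mu\in\Pi$ with $\|\mu-\bar\mu\|_\Pi\le\epsilon_0$;
\item[\rm(ii)] $S:\Pi\times\Lambda\rightrightarrows Y\times U$ is upper
semicontinuous at $(\bar\mu,\bar\lambda)$, and it is continuous at this point
if $S(\bar\mu,\bar\lambda)$ has exactly one element.
\end{itemize}
\end{theorem}

In \cite{SD}, assertion (i) is worded for all $(\mu,\lambda)\in\Pi\times\Lambda$
and proved for
$\|\mu-\bar\mu\|_\Pi+\|\lambda-\bar\lambda\|_\Lambda\le\epsilon_0$.
Theorem \ref{main} covers that range. It also gives existence on all of
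$\Pi\times\Lambda$ if (H1) and (H2) hold for every $\epsilon_0$. For a single
$\epsilon_0$, the restriction on $\mu$ cannot be omitted, even under the
assumptions of \cite{SD}.

\begin{example}
Let $\Omega$ be the unit disc, $A=-\Delta+1$, $f=g=\ell=0$, $\varphi=1$,
$\bar\mu=0$, $\epsilon_0=1$ and
\[
L(x,s,t)=-\max\{|t|-1,0\}\,s^4.
\]
Since $L=0$ for $|t|\le1$, both (H1)--(H5) and the assumptions of \cite{SD}
hold. Let $z\ne0$ solve $-\Delta z+z=0$ with $\partial_nz=-1$. Then
$(kz,-k)\in K(0)$ for all $k>0$, and for $\mu=(2,0)$,
\[
J(kz,-k,\mu)=-k^4\int_\Omega z^4\,dx+2\pi k^2\to-\infty
\qquad(k\to\infty).
\]
Hence $S(\mu,0)=\emptyset$.
\end{example}

\section{Auxiliary results}\label{S3}

From now on (H1)--(H5) are in force. By (H4) and the Poincar\'e inequality,
\[
a(y,v):=\int_\Omega\Big(\sum_{i,j=1}^2a_{ij}D_iyD_jv+a_0yv\Big)dx
\]
is an inner product on $H^1(\Omega)$ whose norm $\|\cdot\|_a$ is equivalent to
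the usual one. We take $\|y\|_Y:=\|y\|_a+\|y\|_\infty$.

We quote the following De Giorgi--Nash--Moser estimate from Nittka
\cite[Theorem 3.14(iv)]{N}, specialized to dimension two and Neumann boundary
conditions.

\medskip
\noindent(\textbf{R}) \emph{There are $\alpha,c>0$ such that, for all
$\vartheta\in L^2(\Omega)$ and $\psi\in U$, the unique $z\in H^1(\Omega)$ with}
\[
a(z,v)=\int_\Omega\vartheta v\,dx+\int_\Gamma\psi v\,d\sigma
\qquad\forall v\in H^1(\Omega)
\]
\emph{belongs to $C^{0,\alpha}(\bar\Omega)$ and satisfies
$\|z\|_{C^{0,\alpha}(\bar\Omega)}\le
c(\|\vartheta\|_{L^2(\Omega)}+\|\psi\|_U)$.}

\medskip
Write $N\psi$ for this solution when $\vartheta=0$. Then $N:U\to Y$ is linear
and bounded, and
\begin{equation}\label{N}
\psi_n\rightharpoonup0\text{ in }U\quad\Longrightarrow\quad
N\psi_n\to0\text{ in }Y,
\end{equation}
where $\rightharpoonup$ denotes weak convergence. Indeed, $N$ is compact into
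$C(\bar\Omega)$ by (R) and the Arzel\`a--Ascoli theorem. So $N\psi_n\to0$
uniformly, and then $\|N\psi_n\|_a^2=\int_\Gamma\psi_nN\psi_n\,d\sigma\to0$.

For $\psi\in U$, consider the equation
\begin{equation}\label{robin}
Ay+f(x,y)=0\ \text{ in }\Omega,\qquad
\partial_{n_A}y+g(x,y)=\psi\ \text{ on }\Gamma.
\end{equation}
A solution is a function $y\in H^1(\Omega)$ with $f(\cdot,y)\in L^2(\Omega)$,
$g(\cdot,y)\in U$ and
\[
a(y,v)+\int_\Omega f(x,y)v\,dx+\int_\Gamma g(x,y)v\,d\sigma
=\int_\Gamma\psi v\,d\sigma\qquad\forall v\in H^1(\Omega).
\]
Equation \eqref{state} is understood in the same way. Solvability of such
equations is classical; see \cite{C} and \cite[Section 4.2]{T}. The proof below
uses Stampacchia's test function and the usual truncation of the
nonlinearities (compare \cite{CMR}).

\begin{lemma}\label{pde}
For every $\psi\in U$, equation \eqref{robin} has exactly one solution $T\psi$.
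It lies in $Y$, and
\begin{equation}\label{comp}
\|T\psi_1-T\psi_2\|_Y\le2\,\|N(\psi_1-\psi_2)\|_Y
\qquad\forall\psi_1,\psi_2\in U.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_1,y_2$ be solutions for $\psi_1,\psi_2$. Put $d:=y_1-y_2$,
$z:=N(\psi_1-\psi_2)$ and $m:=\|z\|_\infty$. Subtracting the equations gives
\[
a(d-z,v)=-\int_\Omega\big(f(x,y_1)-f(x,y_2)\big)v\,dx
-\int_\Gamma\big(g(x,y_1)-g(x,y_2)\big)v\,d\sigma.
\]
By monotonicity, $a(d-z,v)\le0$ whenever $vd\ge0$ a.e.\ in $\Omega$ and on
$\Gamma$. The choice $v=d$ gives $\|d\|_a\le\|z\|_a$. We may also choose
$v=(d-z-m)^+$, because $d>z+m\ge0$ wherever $v>0$. Then
\[
\|v\|_a^2=a(d-z-m,v)=a(d-z,v)-m\int_\Omega a_0v\,dx\le0.
\]
Thus $v=0$, so $d\le2m$. Exchanging $y_1$ and $y_2$, we obtain
$\|d\|_\infty\le2\|z\|_\infty$. This proves the estimate and uniqueness.

For existence, fix $M>2\|N\psi\|_\infty$. Replace $f(x,s)$ and $g(x,s)$ by
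their values at $\max\{-M,\min\{s,M\}\}$. The new functions are bounded and
satisfy (H5). Their primitives $F,G$ in $s$, chosen to vanish at $s=0$, are
nonnegative, convex and uniformly Lipschitz in $s$. Hence
\[
y\mapsto\tfrac12\|y\|_a^2+\int_\Omega F(x,y)\,dx
+\int_\Gamma\big(G(x,y)-\psi y\big)\,d\sigma
\]
is convex, continuous and coercive on $H^1(\Omega)$. Its minimizer $y$ solves
the truncated equation, and $y\in Y$ by (R). Apply the first paragraph to the
truncated equation, comparing $y$ with the solution $0$ for the datum $0$. This
gives $\|y\|_\infty\le2\|N\psi\|_\infty<M$, so $y$ solves \eqref{robin}.
\end{proof}

The lemma also applies with $g$ replaced by $0$. Taking $\psi_2=0$ in that
case, we get
\begin{equation}\label{apriori}
\|y\|_Y\le2\,\|N(u+\lambda^{(1)})\|_Y\qquad\forall(y,u)\in K(\lambda).
\end{equation}

We now change the unknown. Let $Q:=\{w\in U:\ w\le0\text{ a.e.}\}$, and for
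$w\in Q$ and $\lambda\in\Lambda$ define
\[
y_{w,\lambda}:=T(w+\lambda^{(1)}-\lambda^{(2)}),\qquad
u_{w,\lambda}:=w-g(\cdot,y_{w,\lambda})-\lambda^{(2)}.
\]
The substitution $w=g(\cdot,y)+u+\lambda^{(2)}$ turns \eqref{mixed} into
$w\in Q$, and it turns \eqref{state} into \eqref{robin} with
$\psi=w+\lambda^{(1)}-\lambda^{(2)}$. Therefore
\begin{equation}\label{K}
K(\lambda)=\{(y_{w,\lambda},u_{w,\lambda}):\ w\in Q\}.
\end{equation}
For $p=(\mu,\lambda)\in D$, our problem is thus to minimize the real-valued
function
\[
j(w,p):=J(y_{w,\lambda},u_{w,\lambda},\mu)
\]
over the set $Q$, which does not depend on $p$.

\begin{lemma}\label{expand}
Let $p_n=(\mu_n,\lambda_n)\to p=(\mu,\lambda)$ in $D$, and let $w_n,w\in Q$
with $w_n\rightharpoonup w$. Then
\begin{equation}\label{conv}
y_{w_n,\lambda_n}\to y_{w,\lambda}\ \text{ in }Y,\qquad
u_{w_n,\lambda_n}-(w_n-w)\to u_{w,\lambda}\ \text{ in }U,
\end{equation}
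and
\begin{equation}\label{square}
j(w_n,p_n)=j(w,p)+\int_\Gamma\varphi(\mu_n^{(2)})(w_n-w)^2\,d\sigma+o(1).
\end{equation}
In particular, $j(v,p_n)\to j(v,p)$ for each fixed $v\in Q$.
\end{lemma}

\begin{proof}
Denote the pairs associated with $(w_n,\lambda_n)$ and $(w,\lambda)$ by
$(y_n,u_n)$ and $(y,u)$. By \eqref{comp} and \eqref{N}, $y_n\to y$ in $Y$, and
so uniformly. By (H1) and dominated convergence, the integrals of $L$ and
$\ell$ in $j(w_n,p_n)$ tend to those in $j(w,p)$. Likewise, (H5) gives
$g(\cdot,y_n)\to g(\cdot,y)$ in $U$. Hence
\[
h_n:=u_n-(w_n-w)=w-g(\cdot,y_n)-\lambda_n^{(2)}\to u\quad\text{in }U,
\]
which proves \eqref{conv}. Since $\varphi$ is uniformly continuous on bounded
intervals, $\varphi_n:=\varphi(\mu_n^{(2)})$ tends to $\varphi(\mu^{(2)})$ in
$L^\infty(\Gamma)$. Now
\[
\int_\Gamma\varphi_nu_n^2\,d\sigma=\int_\Gamma\varphi_nh_n^2\,d\sigma
+2\int_\Gamma\varphi_nh_n(w_n-w)\,d\sigma
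+\int_\Gamma\varphi_n(w_n-w)^2\,d\sigma.
\]
The first term on the right tends to
$\int_\Gamma\varphi(\mu^{(2)})u^2\,d\sigma$. The second tends to $0$, because
$\varphi_nh_n$ converges strongly in $U$ and $w_n-w\rightharpoonup0$. This
proves \eqref{square}. The last assertion is the case $w_n=w=v$.
\end{proof}

\section{Proof of the main result}\label{S4}

For $p=(\mu,\lambda)\in D$, let $V(p):=\inf_{w\in Q}j(w,p)$. This value is
finite, since $0\in Q$ and, by (H2) and (H3),
\begin{equation}\label{coercive}
J(y,u,\mu)\ge\int_\Omega r_1\,dx+\int_\Gamma r_2\,d\sigma+\gamma\|u\|_U^2.
\end{equation}
Both parts of Theorem \ref{main} follow from the next lemma.

\begin{lemma}\label{compact}
Let $p_n=(\mu_n,\lambda_n)\to p=(\mu,\lambda)$ in $D$, and let
$(y_n,u_n)\in K(\lambda_n)$ satisfy $J(y_n,u_n,\mu_n)\le V(p_n)+1/n$. Then a
subsequence of $(y_n,u_n)$ converges strongly in $Y\times U$ to an element of
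$S(p)$.
\end{lemma}

\begin{proof}
Let $w_n:=g(\cdot,y_n)+u_n+\lambda_n^{(2)}\in Q$, so that
$(y_n,u_n)=(y_{w_n,\lambda_n},u_{w_n,\lambda_n})$. For each $v\in Q$ we have
$j(w_n,p_n)\le j(v,p_n)+1/n$. The last assertion of Lemma \ref{expand} then
gives
\begin{equation}\label{upper}
\limsup_{n\to\infty}j(w_n,p_n)\le j(v,p)\qquad\forall v\in Q.
\end{equation}
Taking $v=0$ and using \eqref{coercive}, we see that $(u_n)$ is bounded in $U$.
So $(y_n)$ is bounded in $Y$ by \eqref{apriori}, and $(w_n)$ is bounded in $U$
by (H5). Pass to a subsequence with $w_n\rightharpoonup w$. Since $Q$ is closed
and convex, $w\in Q$. Inserting \eqref{square} into \eqref{upper} and using
$\varphi\ge\gamma$, we obtain
\[
j(w,p)+\gamma\limsup_{n\to\infty}\|w_n-w\|_U^2\le j(v,p)
\qquad\forall v\in Q.
\]
Dropping the second term shows that $(y_{w,\lambda},u_{w,\lambda})\in S(p)$, by
\eqref{K}. Choosing $v=w$ shows that $w_n\to w$ strongly. By \eqref{conv},
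$(y_n,u_n)\to(y_{w,\lambda},u_{w,\lambda})$ in $Y\times U$.
\end{proof}

\noindent\textbf{(i) Existence of optimal pairs}

Let $p=(\mu,\lambda)\in D$. As $V(p)$ is finite, there are
$(y_n,u_n)\in K(\lambda)$ with $J(y_n,u_n,\mu)\le V(p)+1/n$. Lemma
\ref{compact} with $p_n=p$ gives an element of $S(p)$.

\medskip
\noindent\textbf{(ii) Upper semicontinuity and continuity}

The set $D$ is a neighborhood of $\bar p:=(\bar\mu,\bar\lambda)$. If $S$ were
not upper semicontinuous at $\bar p$, there would be an open set
$W\supset S(\bar p)$, parameters $p_n\to\bar p$ in $D$ and pairs
$(y_n,u_n)\in S(p_n)\setminus W$. By Lemma \ref{compact}, a subsequence of
these pairs converges to a point of $S(\bar p)\subset W$. This is impossible,
because the complement of $W$ is closed.

Finally, suppose that $S(\bar p)$ has exactly one element. An open set $W$ that
meets $S(\bar p)$ then contains it. For $p$ near $\bar p$, upper semicontinuity
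and (i) give $\emptyset\ne S(p)\subset W$. So $S$ is also lower semicontinuous
at $\bar p$, and Theorem \ref{main} is proved.\qed

\end{document}
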